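# Semi-supervised Inverse Entropic Optimal Transport Has a Sharp Existence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse entropic optimal transport (EOT) learns a conditional distribution from $P$ paired samples and from $Q$ and $R$ unpaired ones. It averages the three terms of a log-likelihood over three different samples, so the empirical loss can be unbounded below. We determine when this happens for bilinear costs on $\mathbb R^{D_x}\times\mathbb R^{D_y}$ and an unrestricted dual potential. In high dimension, the critical number of pairs is $D_xD_y/\Gamma^2$, where $\Gamma$ is the value of a transport problem involving the *square root* of the information density. The formula allows arbitrary dependence between the domains and covers all centered log-concave marginals. For jointly Gaussian data with mutual information $I$, the transition occurs at $I+D_xD_y/(2P)=\log\min(Q,R)$. For other marginals this mutual information criterion can fail. Finally, the benefit of unpaired data saturates: for independent Gaussian vectors in $\mathbb R^D$, no amount of it makes the loss bounded when $P<4.73\,D$.

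## 1 Introduction

In domain translation, samples $(x,y)$ from the joint distribution $\pi^*$ are usually scarce, while samples from its marginals are plentiful. Persiianov et al. (2024) proposed a loss, EBiEOT, that uses both. They split the conditional log-likelihood into a term that needs pairs, a term that needs only $y$, and a term that needs only $x$, and they identify the sum with the objective of inverse EOT.

Once each term is averaged over its own sample, the sum is no longer the likelihood of any dataset. The pairs may show a correlation that no coupling of the unpaired points can reproduce. The optimizer is then rewarded for sending the cost to infinity. This leads to a question that comes before any convergence rate: *how much paired and unpaired data does the loss need in order to have a minimizer at all?*

We answer it for bilinear costs. Our **main contributions** are:

1. We give the threshold as a variational formula, with matching statements on its two sides (§3.2). Only the marginals are subject to assumptions.
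2. We evaluate the formula for weakly correlated data and for Gaussian marginals (§3.3). In the first case, squaring the number of unpaired points only halves the number of pairs required. We also show that mutual information cannot replace the formula in general (§5.1).
3. For independent Gaussian vectors, we compute the phase boundary up to arbitrarily large unpaired samples. It ends at $P\approx4.73\,D$ (§3.4).

**Notations.** The marginals of $\pi^*$ are $\mu$ and $\nu$, and $m=\mu\otimes\nu$. We put
$$k=D_xD_y,\quad d=\min(D_x,D_y),\quad D=\max(D_x,D_y),\quad n=\min(Q,R),\quad L=\log n.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_s$ for the $L^s$ norm. A *coupling density* is a function $p\ge0$ such that $p\,m$ has marginals $\mu,\nu$. The *cross-moment* of a function $g$ is $S(g)=\int g\,xy^\top dm$, and $S^*=\mathbb E_{\pi^*}xy^\top$. "With high probability" (w.h.p.) means with probability tending to one.

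## 2 Background

### 2.1 The Empirical Objective

We observe i.i.d. pairs $(X_i,Y_i)_{i\le P}$ from $\pi^*$ and i.i.d. points $(x_q)_{q\le Q}$ from $\mu$ and $(y_r)_{r\le R}$ from $\nu$, with $P\le n$. We consider two designs.

- In the **separate design**, the three samples are independent.
- In the **shared design**, used by Persiianov et al. (2024), $(x_i,y_i)=(X_i,Y_i)$ for $i\le P$, and the other points are drawn independently.

We call a design *admissible* if it is separate, or if it is shared and $n\ge Pk^{2/3}$.

For the cost $c(x,y)=-x^\top Ay$ and a potential $f\in\mathbb R^R$, the inverse EOT loss with empirical marginals is
$$\widehat{\mathcal L}(A,f)=-\frac1P\sum_{i}X_i^\top AY_i-\frac1R\sum_r f_r+\frac1Q\sum_q\log\Big(\frac1R\sum_r e^{x_q^\top Ay_r+f_r}\Big).\tag{1}$$
The regularization parameter is absorbed into $(A,f)$. This is the EBiEOT loss for the finite target space $\{y_r\}$ (Persiianov et al., 2024, Appendix B.2). Up to a constant, it is also the limit of their Gaussian mixture loss (their §3.3) with one linear cost component and a narrow Gaussian at each target point. If (1) is unbounded below, so is the loss for every cost class that contains the bilinear costs.

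### 2.2 The Covariogram

For a coupling $\gamma$ of the uniform distributions on $[Q]$ and $[R]$, let $S(\gamma)=\sum_{q,r}\gamma_{qr}x_qy_r^\top$. The set $\mathcal C$ of all such matrices is the *covariogram* (Galichon & Salanié, 2010). Let $\widehat S=\frac1P\sum_iX_iY_i^\top$. By Sinkhorn duality, the minimum over $f$ is attained and
$$\min_f\widehat{\mathcal L}(A,f)=\max_\gamma\big\{\langle A,S(\gamma)-\widehat S\rangle-\mathrm{KL}(\gamma\,\|\,\text{uniform})\big\}.$$
The KL term lies in $[0,L]$. Coercivity and separation therefore give the classical criterion (cf. Barndorff-Nielsen, 1978):
$$\widehat S\in\operatorname{int}\mathcal C\ \Rightarrow\ \text{(1) has a minimizer},\qquad\widehat S\notin\mathcal C\ \Rightarrow\ \inf\widehat{\mathcal L}=-\infty.\tag{2}$$

## 3 The Existence Threshold

In §3.1 we introduce the quantity that governs the transition. We state the main theorem in §3.2, evaluate it in §3.3, and treat very large unpaired samples in §3.4. All proofs are in Appendix A.

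### 3.1 Threshold Derivation

For $N\ge1$, set $\psi_N(a)=a\sqrt{2\log(N/a)}$ on $[0,N]$ and $\Psi_N(p)=\int\psi_N(p)\,dm$. Define
$$\Gamma_N(S)=\sup\big\{\Psi_N(p):\ p\text{ is a coupling density},\ p\le N,\ S(p)=S\big\},\tag{3}$$
with $\sup\emptyset=-\infty$.

The following picture motivates (3) and is not used in the proofs. A coupling of the unpaired samples can give a cell $(q,r)$ at most $n$ times its uniform mass. To imitate a density $p$, it must use a fraction $p(x,y)/n$ of the cells resembling $(x,y)$, and it may choose which ones. This freedom has to pay for the noise $\widehat S-S^*$, whose norm is about $\sqrt{k/P}$. The component of $xy^\top$ along the noise is nearly standard normal, and the top fraction $p/n$ of such values lies near $\sqrt{2\log(n/p)}$. Thus $\Gamma_n(S^*)$ should be the largest noise level that can be absorbed.

The function $\Gamma_N$ is concave and increases with $N$. Jensen's inequality gives
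$$\Psi_N(p)^2\le2\Big(\log N-\int p\log p\,dm\Big)\le2\log N=\Gamma_N(0)^2.\tag{4}$$
In particular, $s\mapsto\Gamma_N(sS)$ is nonincreasing for $s\ge0$.

### 3.2 Main Result

**Assumption 3.1 (Marginals).** Both marginals are centered with identity covariance. For a fixed $K\ge2$, a vector $Z\in\mathbb R^{D_Z}$ drawn from either marginal satisfies, for all $s\ge2$, vectors $a$ and matrices $M$,
$$\|\langle a,Z\rangle\|_s\le s^K\|a\|,\qquad\|Z^\top MZ-\operatorname{tr}M\|_s\le s^KD_Z^{1-1/K}\|M\|_{\rm op}.$$

Identity covariance is only a normalization, since whitening reparameterizes $A$. The assumption holds for independent, uniformly sub-Gaussian coordinates by the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

It also holds for all isotropic log-concave laws. Their linear forms have $L^s$ norm $O(s)$, and their Poincaré constant $C_P$ is $O(\sqrt{D_Z})$ (Lee & Vempala, 2017). The standard bound $\|F-\mathbb EF\|_s\le Cs\sqrt{C_P}\|\nabla F\|_s$ then gives $Cs^2D_Z^{3/4}\|M\|_{\rm op}$ for quadratic forms.

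**Theorem 3.2 (Sharp existence threshold).** *Consider any sequence of joint distributions $\pi^*$ satisfying Assumption 3.1, with $d,n\to\infty$ and $\log n=d^{o(1)}$. Fix $\lambda\in(0,1)$.*

**(a)** *In either design, the loss (1) has a minimizer w.h.p. if*
$$(1+\lambda)\sqrt{k/P}<\Gamma_{n^{1-\lambda}}\big((1+\lambda)S^*\big).$$

**(b)** *In an admissible design, the loss (1) is unbounded below w.h.p. if*
$$(1-\lambda)\sqrt{k/P}>\Gamma_{n^{1+\lambda}}\big((1-\lambda)S^*\big).$$

Up to the arbitrarily small slack $\lambda$, the critical number of pairs is $k/\Gamma_n(S^*)^2$. When (3) is infeasible, no number of pairs suffices. Given the marginals, the threshold depends on $\pi^*$ only through $S^*$, and the model need not be well specified.

### 3.3 Closed Forms

Let $\mathcal I(S)=-\frac12\log\det(\mathrm{Id}-SS^\top)$ if $\|S\|_{\rm op}<1$, and $\mathcal I(S)=\infty$ otherwise. This is the mutual information of a jointly Gaussian pair with cross-moment $S$.

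**Corollary 3.3 (Explicit thresholds).** *In the setting of Theorem 3.2, take an admissible design and one of the following cases:*

1. *$\|S^*\|$ is below a positive constant depending only on $K$, and $J=\dfrac{D_xD_y}{2P}$;*
2. *both marginals are Gaussian, $\|S^*\|_{\rm op}$ is bounded away from $1$, and $J=\mathcal I(S^*)+\dfrac{D_xD_y}{2P}$.*

*Fix $\delta>0$. Then w.h.p. (1) has a minimizer if $J\le(1-\delta)\log n$, and is unbounded below if $J\ge(1+\delta)\log n$.*

The term $D_xD_y/(2P)$ is the usual overfitting gain of half a nat per parameter, divided among the pairs. It competes with the true information for the $\log n$ nats that the unpaired sample can carry.

### 3.4 Saturation of Unpaired Data

One may hope that enough unpaired data drives the required number of pairs down indefinitely. It does not. Let
$$\alpha_*=\max_{u>0}\Big\{\sqrt{u/(1+u)}-u\Big\}\approx0.2114,\qquad1/\alpha_*\approx4.7306.$$
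For $\alpha<\alpha_*$, let $u_\alpha$ be the smallest positive root of $u=(1+u)(u+\alpha)^2$, and put
$$h(\alpha)=\tfrac12\log(1+u_\alpha)-u_\alpha+\alpha\log(1+u_\alpha/\alpha).$$

**Theorem 3.4 (Saturation).** *Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^D$. In an admissible design, let $D\to\infty$ with $D/P\to\alpha\in(0,\infty)$ and $(\log n)/P\to\beta\in[0,\infty]$. Then w.h.p.:*

- *if $\alpha<\alpha_*$ and $\beta>h(\alpha)$, the loss (1) has a minimizer;*
- *if $\alpha<\alpha_*$ and $\beta<h(\alpha)$, it is unbounded below;*
- *if $\alpha>\alpha_*$, it is unbounded below for every $\beta$, including $\beta=\infty$.*

## 4 Related Works

**Inverse OT.** The bilinear estimator goes back to Galichon & Salanié (2010) and Dupuy & Galichon (2014). Andrade et al. (2024; 2025) give sufficient conditions for finite-sample cost recovery. In their balanced setting the marginals come from the pairs, so $\widehat S\in\mathcal C$ automatically. The unboundedness studied here arises when the marginals are estimated from additional data.

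**Sharp existence thresholds.** Candès & Sur (2020) located the transition for the logistic maximum likelihood estimator. The closest result to ours is Theorem 1 of Barnfield et al. (2026), predicted independently by Giorlandino et al. (2026). For $P$ pairs of independent Gaussian vectors in $\mathbb R^D$, it states that a bilinear score can rank every partner first when $D^2>(2+\delta)P\log P$. A dual certificate shows that no such score exists when $D^2<(2-\delta)P\log P$. The constant $2$ in that fully paired Gaussian case is theirs.

When $P=Q=R$ in the shared design, a score that ranks every partner first is a direction of strict decrease of (1) from every point. Theorem 3.2(a) therefore extends their impossibility statement to non-Gaussian marginals, dependent pairs, and scores with a free bias for each target. To our knowledge, the formula (3), the role of unpaired data, and the saturation are new.

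**Information constraints.** The ceiling $\log n$ is familiar from importance sampling (Chatterjee & Diaconis, 2018) and mutual information estimation (McAllester & Stratos, 2020). Transport with a density cap was studied by Korman & McCann (2015), and with an information cap by Bai et al. (2020). The one-sample analogue of (2), membership in a random convex hull, is governed by Tukey depth (Hayakawa et al., 2023). Our rounding step adapts that of Altschuler et al. (2017).

## 5 Illustrations

### 5.1 Mutual Information Can Give the Wrong Answer

**Setup.** Let $g,g'\in\mathbb R^j$ consist of $j$ independent standard Gaussian pairs with correlation $\frac12$. Choose $j$ so that their mutual information $I_j=\frac j2\log\frac43$ is asymptotic to $\frac32\log n$. Let $b$ be an independent fair bit. The first $j$ coordinates of $x$ and $y$ are $\sqrt2\,bg$ and $\sqrt2\,bg'$. All other coordinates are independent standard Gaussians.

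**Proposition 5.1 (Failure of the mutual information criterion).** *Under the asymptotics of Theorem 3.2, the mutual information of $x$ and $y$ is $(\frac34+o(1))\log n$. Nevertheless, in every admissible design, (1) is unbounded below w.h.p.*

**Discussion.** In the separate design with $D_x=D_y=d$ and $P=n=d^3$, the term $k/(2P)$ vanishes, so a mutual information criterion would predict existence. However, the half of the population with $b=1$ needs $\frac32\log n$ nats and cannot borrow them from the other half. Formula (3) imposes the budget pointwise.

### 5.2 Scale of the Thresholds

For $D_x=D_y=512$ and $n=7\cdot10^4$, the expression $k/(2\log n)$ is about $11{,}700$ pairs, and $D/\alpha_*$ is about $2{,}420$ pairs. These are values of asymptotic formulas for idealized data. The image experiment of Persiianov et al. (2024) uses $2{,}000$ pairs in this dimension, with a potential restricted to ten Gaussians with diagonal covariances. Our theorems do not cover that model. They suggest that the restriction has a statistical role as well as a computational one.

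The obstruction at $\alpha_*$ already affects a single Gaussian component with a full covariance $B$. In the setting of Theorem 3.4 with the separate design, let $(a,a')$ be the top singular vectors of $\widehat S$. Take zero mean, $A=t\,aa'^\top$ and $B=\mathrm{Id}-(1-1/t)a'a'^\top$. As $t\to\infty$, the Gaussian mixture loss equals
$$t\Big(\frac1{2Q}\sum_q\langle a,x_q\rangle^2+\frac1{2R}\sum_r\langle a',y_r\rangle^2-\|\widehat S\|_{\rm op}\Big)-\frac12\log t+O(1).$$
For $\alpha>\alpha_*$ the bracket is negative w.h.p., because $\|\widehat S\|_{\rm op}$ has a limit above $1$ (Appendix A.5).

## 6 Discussion

**Contributions & Potential impact.** Bilinear inverse EOT with a free potential and polynomially many unpaired points needs at least of order $D_xD_y/\log D$ pairs to have a solution. With fewer pairs, any finite answer comes from regularization, early stopping, or a restricted model.

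**Limitations & Future Work.** Our results are asymptotic and concern existence rather than accuracy. They assume centered marginals, which matters because (1) is not translation invariant. In the shared design, we prove unboundedness only for $n\ge Pk^{2/3}$. Some restriction is necessary, since the loss is bounded when $P=Q=R$, but the intermediate range remains open. So does the threshold for mixtures with a given number of components.

## Appendix A. Proofs

Constants $C,c>0$ depend only on $K$ and on parameters declared fixed. All statements are for large $n$. We write $a\lesssim b$ for $a\le L^Cb$. A quantity is *negligible* if it is $O(e^{-cL^2})$; it stays negligible after multiplication by $n^C$.

### A.1 Population and Empirical Couplings

This subsection does not use $L=d^{o(1)}$. We start with three estimates.

**(E1)** Suppose $\|F\|_s\le s^Ca$ for all $s\ge2$. Markov's inequality with $s=L^2$ gives $|F|\lesssim a$ outside a set of probability $e^{-L^2}$. Under any probability with density at most $n^C$, each fixed-order norm of $F$ is also $\lesssim a$, because the norm of order $L$ grows by a factor of at most $n^{C/L}=e^C$.

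**(E2)** Minkowski's inequality, applied to $\sum_i\langle M_i,Z\rangle^2$, gives $\big\|\|MZ\|\big\|_s\le s^K\|M\|$. By iteration, a multilinear form in at most four independent vectors from $\mu$ or $\nu$ has $L^s$ norm at most $s^{4K}$ times the Frobenius norm of its coefficients.

**(E3)** Put $C_0=8K+1$. For $\|A\|=1$, split $\int g\,x^\top Ay\,dm$ according to whether $|x^\top Ay|\le L^{C_0}$. By (E1), (E2) and Hölder's inequality,
$$\|S(g)\|\le L^{C_0}\|g\|_1+Ce^{-L^2/4}\|g\|_2.$$

Set $\epsilon=L^{-C_0-1}$. The *marginal errors* of $g$ are the $L^1$ distances of $g_1=\int g\,d\nu$ and $g_2=\int g\,d\mu$ from $1$.

**Lemma A.1 (Rounding).** *If $0\le g\le N\le n^2$ has marginal errors at most $\epsilon$, there is a coupling density $\tilde g\le N+1/\epsilon$ with $\|\tilde g-g\|_1\le7\epsilon$ and $\|S(\tilde g)-S(g)\|=O(1/L)$.*

*Proof.* Let $g'=(1-\epsilon)g/(\max(1,g_1)\max(1,g_2))$. Then $\|g-g'\|_1\le3\epsilon$. The deficits $1-g'_1$ and $1-g'_2$ take values in $[\epsilon,1]$ and have a common integral $\Delta\in[\epsilon,4\epsilon]$. Take $\tilde g=g'+(1-g'_1)(1-g'_2)/\Delta$ and apply (E3). ∎

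**Lemma A.2 (Inner ball).** *There is $\rho_0=\rho_0(K)>0$ with the following properties.*

*(i) Every $B$ with $\|B\|\le\rho_0$ equals $S(p_B)$ for a coupling density $p_B\le2$.*

*(ii) If $D=o(n)$, then in either design $\mathcal C$ contains all these matrices w.h.p.*

*Proof.* Take any two centered laws satisfying $\mathbb E|\langle u,Z\rangle|\ge a\|u\|$ for all $u$. Under their product, the set $\{\mathbb E[g\,xy^\top]:|g|\le1\}$ is convex and compact. Its support function is
$$\mathbb E|x^\top Ay|\ge a\,\mathbb E\|A^\top x\|\ge a^2\|A\|.$$
The last step is Jensen's inequality for the vector of absolute values of the coordinates of $A^\top x$. Hence the set contains the ball of radius $a^2$.

The function $g^\circ=g-\mathbb E[g|x]-\mathbb E[g|y]+\mathbb Eg$ has the same cross-moment as $g$, zero marginals, and $|g^\circ|\le4$. The densities $1+g^\circ/4$ therefore cover the ball of radius $a^2/4$. Hölder's inequality and the fourth moment bound give $a=16^{-K}$ for $\mu,\nu$.

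For the empirical measures, symmetrization and contraction give
$$\mathbb E\sup_{\|u\|=1}\Big|\frac1Q\sum_q|\langle u,x_q\rangle|-\mathbb E|\langle u,x\rangle|\Big|\le4\sqrt{D/n}.\tag{5}$$
The sample mean satisfies $\mathbb E\|\bar x\|^2\le D/n$, and the same bounds hold for $y$. So w.h.p. the centered empirical measures have the above property with $a/2$. Centering translates $\mathcal C$ by $\bar x\bar y^\top\to0$. Both claims follow with $\rho_0=a^2/32$. ∎

On the event in (ii), convexity gives
$$\operatorname{dist}\big((1+\lambda)S,\mathcal C\big)<\lambda\rho_0\quad\Rightarrow\quad S\in\operatorname{int}\mathcal C.\tag{6}$$

**Lemma A.3 (Sampling).** *Fix $\delta\in(0,1)$. In the separate design with $D\le n$, every non-random coupling density $w\le n^{1-\delta}$ satisfies*
$$\mathbb E\operatorname{dist}(S(w),\mathcal C)\lesssim\sqrt{D/n}+\sqrt{k/n^{1+\delta}}+n^{-\delta/4}.$$

*Proof.* The set $\mathcal C$ contains the Minkowski average of the covariograms obtained from all $n$-point subsets of the larger sample. We may therefore assume $Q=R=n$.

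Let $U=n^{-2}\sum_{q,r}w(x_q,y_r)x_qy_r^\top$. By (E1) and (E2), $\|S(w)\|\lesssim1$, and the conditional means $\int wy\,d\nu$ and $\int wx\,d\mu$ have norm $\lesssim1$. Expanding the variance over pairs of cells that share an index gives
$$\mathbb E\|U-S(w)\|^2\lesssim\frac Dn+\frac1{n^2}\int w^2\|x\|^2\|y\|^2dm\lesssim\frac Dn+\frac k{n^{1+\delta}}.$$

Let $\theta=n^{-\delta/4}$. By Chernoff's bound, all row and column averages of $w(x_q,y_r)$ lie in $[1-\theta,1+\theta]$, except with probability $4n\exp(-n^{\delta/2}/3)$. The matrix $(1-2\theta)w(x_q,y_r)/n^2$ then has row and column deficits in $[\theta/n,3\theta/n]$. Complete it to a coupling by adding the normalized product of these deficits.

The added cross-moment has norm at most $9\theta V_xV_y$, where $V_x=\sup_{\|u\|=1}\frac1n\sum_q|\langle u,x_q\rangle|$ and $V_y$ is defined likewise. By (5) and independence, $\mathbb EV_xV_y\le25$. The rescaling costs $2\theta\|U\|$. On the exceptional event, use the product coupling and the Cauchy–Schwarz inequality. ∎

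**Lemma A.4 (Averaging).** *In the separate design, let $\omega$ denote the paired sample. Let $\mathcal E$ be an event of probability at least $\eta$, and let $\gamma$ be a coupling that depends on all the data. Draw $(x,y)$ from $\gamma$ and condition on $\mathcal E$. The law $\mathbb Q$ of $(x,y,\omega)$ has a density $g\le n/\eta$ with respect to $m\otimes\mathrm{Law}(\omega)$. The function $p=\mathbb E_\omega g$ has marginal errors at most $1/(\eta\sqrt n)$, and $S(p)=\mathbb E[S(\gamma)\mid\mathcal E]$.*

*Proof.* We have $\gamma_{qr}\le1/\max(Q,R)=n/(QR)$, and each triple $(x_q,y_r,\omega)$ has the product law. This gives the density bound. For $|F|\le1$,
$$|\mathbb E_{\mathbb Q}F(x)-\mathbb E_\mu F|\le\frac1\eta\,\mathbb E\Big|\frac1Q\sum_qF(x_q)-\mathbb E_\mu F\Big|\le\frac1{\eta\sqrt n},$$
and likewise for $y$. The formula for $S(p)$ holds by definition. ∎

**Lemma A.5 (Removing shared points).** *In the shared design with $n\ge Pk^{2/3}$ and $k\to\infty$, let $\mathcal C'$ be the covariogram of the unpaired points with index above $P$. The Hausdorff distance between $\mathcal C$ and $\mathcal C'$ tends to zero in probability.*

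*Proof.* The uniform laws on $[Q]$ and $[Q]\setminus[P]$ can be coupled to differ with probability at most $P/n$, and likewise for $R$. Gluing turns a coupling for either pair of samples into one for the other. It changes $(x,y)$ with probability at most $2P/n$. The empirical $L^{10}$ norms of $\|x\|$ and $\|y\|$ are $O_{\mathbb P}(\sqrt{D_x})$ and $O_{\mathbb P}(\sqrt{D_y})$. By Hölder's inequality, the cross-moment changes by $O_{\mathbb P}((P/n)^{4/5}\sqrt k)=O_{\mathbb P}(k^{-1/30})$, uniformly over couplings. ∎

### A.2 The Noise of the Paired Sample

Through Appendix A.4 we assume $L=d^{o(1)}$. Thus anything $\lesssim d^{-c}$ is smaller than every fixed power of $1/L$.

Put $z=\sqrt{k/P}$ and write $\widehat S=S^*+zW$. For $v=(x,y)$, define
$$\phi_v=xy^\top,\qquad u_i(v)=\frac{x^\top(X_iY_i^\top-S^*)y}{\sqrt{Pk}},\qquad\xi(v)=\sum_iu_i(v)=\langle\phi_v,W\rangle.$$
Let $\Sigma$ be the covariance operator of $X_1Y_1^\top$, and let
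$$\kappa(v,v')=\mathbb E\,\xi(v)\xi(v')=\langle\phi_v,\Sigma\phi_{v'}\rangle/k.$$

**Lemma A.6 (Approximate isotropy).** *Let $\tau$ be a measure of mass $|\tau|$ whose marginals are dominated by $\mu$ and $\nu$. Then $\frac1k\int\|\phi_v\|^2d\tau=|\tau|+O(d^{-1/K})$. Moreover, $H(v)=\frac1k\int\langle\phi_v,\phi_{v'}\rangle^2d\tau(v')$ satisfies*
$$\big\|H-|\tau|\big\|_{L^s(m)}\le s^Cd^{-1/K}\qquad(s\ge2).$$

*Proof.* The first claim follows from Assumption 3.1 with $M=\mathrm{Id}$ and the Cauchy–Schwarz inequality. For the second, define
$$M_x=\int\langle x,x'\rangle^2y'y'^\top d\tau,\qquad M'=\int\|y'\|^2x'x'^\top d\tau.$$
Fourth moments give $\|M_x\|_{\rm op}\le C\|x\|^2$ and $\|M'\|_{\rm op}\le CD_y$. We have
$$kH=y^\top M_xy,\qquad\operatorname{tr}M_x=x^\top M'x,\qquad\operatorname{tr}M'=\int\|\phi_v\|^2d\tau.$$
Apply the quadratic bound of Assumption 3.1 first in $y$ and then in $x$. ∎

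**Lemma A.7 (Size of the noise).** *We have $\|\Sigma\|_{\rm op}\le Cd$ and $\|\Sigma\|\le C\sqrt k$. Also $\mathbb E\big|\|W\|^2-1\big|\to0$, uniformly in $P\ge1$.*

*Proof.* The singular value decomposition and fourth moments bound $\|X_1^\top AY_1\|_2$ by $C$ times the nuclear norm of $A$, hence by $C\sqrt d\|A\|$. Next, by Cauchy–Schwarz and (E2),
$$\|\Sigma\|^2\le\mathbb E\langle X_1,X_2\rangle^2\langle Y_1,Y_2\rangle^2\le Ck.$$
Finally, expand $\|W\|^2$ as a double sum over the pairs. The diagonal part tends to $1$ in $L^1$, because $\|X_1\|^2\|Y_1\|^2/k$ does and $\|S^*\|^2\le d$. The off-diagonal part has second moment at most $2\|\Sigma\|^2/k^2\to0$. ∎

By Lemma A.6 with $\tau=\pi^*$ and by (E1), the set
$$G=\{v:\ \|x\|^2\le2D_x,\ \|y\|^2\le2D_y,\ \kappa(v,v)\le1+L^{-3}\}$$
has a complement of negligible $m$-measure.

Suppose now that $k\lesssim P=O(n)$. For $v\in G$ we have $\|\sqrt Pu_i(v)\|_s\le s^C$. By (E1), for a suitable $b=L^C/\sqrt P\lesssim1/d$, the event $\Omega_v=\{\max_i|u_i(v)|\le b\}$ has a negligible complement.

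Suppose $0\le F(u)\le1+a_1u+a_2u^2$ on $[-b,b]$, with $|a_1|\le L^2$ and $0\le a_2\le L^2$. Then
$$\mathbb E\Big[\prod_iF(u_i(v));\,\Omega_v\Big]\le2e^{a_2}\qquad(v\in G).\tag{7}$$
Indeed, the expectation factorizes. Since $u_i$ is centered, each factor is at most $1+a_2(1+L^{-3})/P$ plus a negligible term.

### A.3 Proof of Theorem 3.2(a)

Steps 1–4 treat the separate design and assume only $P=O(n)$. The hypothesis and (4) give $z^2\le2L$. Hence $k\lesssim P=O(n)$ and $D/n\lesssim1/d$.

**Step 1. Tilting toward the noise.** Put $N=n^{1-\lambda}$. Choose a coupling density $p\le N$ with $S(p)=(1+\lambda)S^*$ and $\Psi_N(p)\ge(1+\lambda)z$. Define
$$t(v)=\frac{(1+\lambda)z}{\Psi_N(p)}\sqrt{2\log\frac N{p(v)}}\quad\text{on }G\cap\{p\ge1/n\},$$
and $t=0$ elsewhere. Then $t\le2\sqrt L$ and $pe^{t^2/2}\le N$. The number $\bar t=\int pt\,dm$ satisfies $|\bar t-(1+\lambda)z|\lesssim1/n$. Set
$$\zeta(v)=\prod_{i\le P}\big(1+t(v)u_i(v)\big),\qquad\chi=\zeta-1-t\xi.$$
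For two points $v,v'$, let $a=t(v)t(v')\kappa(v,v')$, so that $|a|\le8L$. Independence of the pairs gives
$$\mathbb E\zeta(v)=1,\qquad\mathbb E\zeta(v)\zeta(v')=(1+a/P)^P,\qquad\mathbb E\zeta(v)\xi(v')=t(v)\kappa(v,v').$$
Consequently,
$$|\mathbb E\zeta(v)\zeta(v')-1|\le|a|e^{|a|},\qquad|\mathbb E\chi(v)\chi(v')|=|(1+a/P)^P-1-a|\le a^2e^{|a|}.\tag{8}$$
Both quantities vanish off $G\times G$ and are at most $n^C$. Negligible sets may therefore be discarded from the double integrals below.

**Step 2. Marginals and cross-moment of $p\zeta$.** For $v=(x,y)$ and $v'=(x,y')$,
$$\kappa(v,v')=y^\top\operatorname{Cov}(\langle x,X_1\rangle Y_1)\,y'/k.$$
This covariance has operator norm at most $C\|x\|^2$. By (E1) and (E2), $|a|\lesssim D_y^{-1/2}$ outside a negligible set of triples $(x,y,y')$. Integrating (8) against $p(x,y)p(x,y')$ yields
$$\mathbb E\int\Big(\int p\zeta\,d\nu-1\Big)^2d\mu\lesssim d^{-1/2}.$$
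The other marginal is handled in the same way.

Define the operator $TB=\int pt\,\phi_v\langle\phi_v,B\rangle\,dm$ on matrices. Then
$$S(p\zeta)=(1+\lambda)S^*+TW+S(p\chi).$$
By (E1) and (E2), $\|T\|_{\rm op}\lesssim1$. Lemma A.6 with $\tau=pt\,m/(2\sqrt L)$, together with (E1), gives
$$|\operatorname{tr}T-k\bar t|+\big|\|T\|^2-k\bar t^{\,2}\big|\lesssim kd^{-1/K}.$$
Hence $T_0=T-\bar t\,\mathrm{Id}$ satisfies $\|T_0\|^2\lesssim kd^{-1/K}$. By Lemma A.7,
$$\mathbb E\|T_0W\|^2=\frac{\operatorname{tr}(T_0^2\Sigma)}k\le\frac{\|T_0\|_{\rm op}\|T_0\|\|\Sigma\|}k\lesssim d^{-1/(2K)}.$$

For the remainder, (E1), (E2) and Lemma A.7 give $|\langle\phi_v,\phi_{v'}\rangle|\lesssim\sqrt k$ and $|a|\lesssim1/\sqrt k$ outside an $m\otimes m$-negligible set. By (8),
$$\mathbb E\|S(p\chi)\|^2=\iint p(v)p(v')\langle\phi_v,\phi_{v'}\rangle\,\mathbb E\chi(v)\chi(v')\,dm\,dm\lesssim k^{-1/2}.$$
Altogether, $\mathbb E\|S(p\zeta)-(1+\lambda)\widehat S\|\lesssim d^{-c}$.

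**Step 3. Truncation.** Put $w=p$ off $G$. On $G$, put
$$w=p\zeta\cdot\mathbf 1\{\Omega_v\text{ holds and }\zeta\le e^{t^2/2}n^{\lambda/2}\}.$$
Since $\zeta>0$ on $\Omega_v$, we have $0\le w\le n^{1-\lambda/2}$.

Let $\delta=\lambda/8$. Apply (7) to $F(u)=(1+tu)^{1+\delta}$, for which $a_2=\frac12\delta(1+\delta)t^2+o(1)$. Markov's inequality gives
$$\mathbb E\big[\zeta;\,\Omega_v,\ \zeta>e^{t^2/2}n^{\lambda/2}\big]\le3e^{\delta^2t^2/2}n^{-\delta\lambda/2}\le3n^{-\lambda^2/32}.$$
The quantity $\mathbb E[|\zeta|;\Omega_v^c]$ is negligible, because $\mathbb E\zeta^2\le n^8$. Thus $\mathbb E\|w-p\zeta\|_1\le4n^{-\lambda^2/32}$ and $\mathbb E\|w-p\zeta\|_2^2\le n^{10}$.

By Step 2 and (E3), the marginal errors of $w$ and the distance $\|S(w)-(1+\lambda)\widehat S\|$ all have expectation $\lesssim d^{-c}$.

**Step 4. Passing to the unpaired sample.** With probability $1-O(d^{-c})$ over the pairs, these three errors are at most $\epsilon$. Lemma A.1 then gives a coupling density $\tilde w\le n^{1-\lambda/4}$ whose cross-moment is within $O(1/L)$ of $(1+\lambda)\widehat S$. Apply Lemma A.3 to $\tilde w$, conditionally on the pairs.

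On the complementary event, the distance from $(1+\lambda)\widehat S$ to $\mathcal C$ is at most $2\|\widehat S\|+\|\bar x\|\|\bar y\|$. This has second moment $\lesssim1$, since $\|S^*\|\le\|S(p)\|\lesssim1$. Therefore
$$\mathbb E\operatorname{dist}\big((1+\lambda)\widehat S,\mathcal C\big)=O(1/L).\tag{9}$$
Now (6) and (2) finish the separate design.

**Step 5. The shared design.** Assume $Q\le R$; the other case is symmetric. Put
$$\theta=\frac{1+\lambda/2}{1+\lambda},\qquad\sigma=\frac{1-\theta^2}4,\qquad n'=\lfloor\sigma n\rfloor.$$
Draw a uniform $n'$-subset $J_y\subset[R]$, and then a uniform $n'$-subset $J_x\subset[Q]\setminus J_y$. Marginally, $J_x$ is uniform in $[Q]$.

Given $J=(J_x,J_y)$, the selected unpaired points and the $P'$ pairs indexed by $[P]\setminus(J_x\cup J_y)$ form a separate design. Let $\mathcal C_J$ be its covariogram. By Hoeffding's inequality for sampling without replacement, $P'\ge\theta^2P$ except with probability $2e^{-2\sigma^2P}$. Let $\widehat S_J$ be the cross-moment of these $P'$ pairs when $P'\ge\theta^2P$, and let $\widehat S_J=\widehat S$ otherwise.

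By symmetry, the average of $\widehat S_J$ over $J$ is $\widehat S$. The Minkowski average of the sets $\mathcal C_J$ lies in $\mathcal C$. Hence
$$\operatorname{dist}\big((1+\tfrac\lambda2)\widehat S,\mathcal C\big)\le\mathbb E_J\operatorname{dist}\big((1+\tfrac\lambda2)\widehat S_J,\mathcal C_J\big).$$
When $P'\ge\theta^2P$, the monotonicity properties in §3.1 show that the hypothesis of (a) holds for $(P',n',\lambda/2)$, so (9) applies. For the other $J$, the expected distance is $\lesssim1$. The left side thus tends to zero in expectation, and (6) and (2) apply again. ∎

### A.4 Proof of Theorem 3.2(b)

By Lemma A.5 and (2), it suffices to work in the separate design and show, for every sequence $\delta_n\to0$, that $\mathcal E=\{\operatorname{dist}(\widehat S,\mathcal C)\le\delta_n\}$ has vanishing probability. Replacing $n$ by $n-P$ preserves the hypothesis.

Suppose instead that $\mathbb P(\mathcal E)\ge\eta$ along a subsequence, for a fixed $\eta>0$. Let $\gamma$ be the coupling of least Euclidean norm that attains the distance. Take $\mathbb Q,g,p$ from Lemma A.4, and put $N=n^{1+\lambda}$.

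**Step 1. A priori bounds.** The matrix $U=\widehat S/\|\widehat S\|$, set to zero if $\widehat S=0$, depends only on $\omega$. By (E1) and (E2),
$$\mathbb E[\|\widehat S\|\mid\mathcal E]\le\delta_n+\mathbb E_{\mathbb Q}\,x^\top Uy\lesssim1.$$
So $\|\widehat S\|\lesssim1$ with probability at least $\eta/2$. Lemma A.7 gives $\mathbb E\langle W,S^*\rangle^2\le C\|S^*\|^2/D$, and hence
$$\|\widehat S\|^2=(1+o_{\mathbb P}(1))(\|S^*\|^2+z^2).$$
It follows that $\|S^*\|+z\lesssim1$. In particular $k\lesssim P$, so (7) is available.

**Step 2. The averaged coupling reproduces signal and noise.** Testing against non-random unit matrices gives
$$\|S(p)-S^*\|\le\delta_n+\sqrt{\|\Sigma\|_{\rm op}/(\eta P)}\to0.$$
On $\mathcal E$ we have $\langle W,S(\gamma)\rangle\ge z\|W\|^2+\langle W,S^*\rangle-\delta_n\|W\|$. Lemma A.7 and Step 1 therefore give
$$\mathbb E_{\mathbb Q}\,\xi=\mathbb E[\langle W,S(\gamma)\rangle\mid\mathcal E]\ge(1-o(1))z-o(1).\tag{10}$$

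**Step 3. The density cap limits the noise.** Let $v\in G$ satisfy $p(v)\ge1/n$, and put $s=\sqrt{2\log(N/p(v))}\in[1,\sqrt{6L}]$. Use the inequality $\xi\le s+e^{s(\xi-s)}$, the bound $g\le n/\eta$, and (7) with $F(u)=e^{su}$. They yield
$$\mathbb E_\omega[g\xi;\Omega_v]\le sp(v)+\frac{3n}\eta e^{-s^2/2}=\psi_N(p(v))+\frac{3p(v)}{\eta n^\lambda}.$$

The remaining $(v,\omega)$ have $v\notin G$, or $p(v)<1/n$, or $\omega\notin\Omega_v$. They form a set of $\mathbb Q$-probability at most $2/n$. We have $\mathbb E_{\mathbb Q}\|W\|^2=O(1)$, and $\mathbb E_{\mathbb Q}(\xi/\|W\|)^4\lesssim1$ by (E1) and (E2). By Hölder's inequality, this set contributes $\lesssim n^{-1/4}$ to $\mathbb E_{\mathbb Q}\xi$.

Combining these bounds with (10) and (4), we obtain
$$z\le\Psi_N(p)+o(\sqrt L).$$

**Step 4. Exact constraints.** Lemma A.1 rounds $p$ to a coupling density $\tilde p\le2n/\eta$. On $[0,N/e]$, the function $\psi_N$ is concave, increasing and zero at the origin. Subadditivity and Jensen's inequality give
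$$|\Psi_N(p)-\Psi_N(\tilde p)|\le\int\psi_N(|p-\tilde p|)\,dm\le\psi_N(7\epsilon)=o(1).$$
The matrix $B=\frac{1-\lambda}\lambda(S^*-S(\tilde p))$ tends to zero. By Lemma A.2(i), $p'=(1-\lambda)\tilde p+\lambda p_B$ is a coupling density with $p'\le N$ and $S(p')=(1-\lambda)S^*$. By concavity,
$$\Psi_N(p')\ge(1-\lambda)\big(z-o(\sqrt L)\big)+\lambda\sqrt{2\log(N/2)}\ge(1-\lambda)z.$$
This contradicts the hypothesis of (b). ∎

### A.5 Gaussian Computations

**Lemma A.8 (Gaussian marginals).** *Let both marginals be standard Gaussian.*

*(i) Every coupling density satisfies $\int p\log p\,dm\ge\mathcal I(S(p))$.*

*(ii) Fix $\delta\in(0,1)$. If $\mathcal I(S)\le L$, there is a coupling density bounded by $e^{\mathcal I(S)}n^\delta$ with cross-moment $S/(1+\delta)$.*

*Proof.* Part (i) is the maximum entropy property of Gaussian laws.

For (ii), let $e^\ell$ be the density of the jointly Gaussian coupling with cross-moment $S$. Under this coupling, $\ell-\mathcal I(S)$ has the law of $\frac12\sum_i\sigma_i(Z_i^2-Z_i'^2)$, where $\sigma_i$ are the singular values of $S$ and $Z_i,Z_i'$ are independent standard normals. For $0\le s\le1$, convexity gives
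$$\mathbb Ee^{s(\ell-\mathcal I(S))}=e^{\mathcal I(sS)}\le e^{s^2\mathcal I(S)}.$$
Taking $s=\delta/4$ shows that $\{\ell>\mathcal I(S)+\delta L/2\}$ has probability at most $n^{-\delta^2/16}$. Taking $s=1$ gives $\|e^\ell\|_2\le n$.

Remove that set and apply (E3) and Lemma A.1. This gives a coupling density $\tilde p\le e^{\mathcal I(S)}n^\delta$ with $\|S(\tilde p)-S\|=O(1/L)$. Now take $(\tilde p+\delta p_B)/(1+\delta)$ with $B=(S-S(\tilde p))/\delta$. ∎

*Proof of Corollary 3.3.* In case 1, assume $\|S^*\|\le\rho_0/2$. Lemma A.2(i) and (4) give
$$2\log(N/2)\le\Gamma_N((1\pm\lambda)S^*)^2\le2\log N.$$
Apply Theorem 3.2 with small $\lambda$.

In case 2, $\mathcal I(sS^*)=(1+O(|s-1|))\mathcal I(S^*)$ for $s$ near $1$. If $J\le(1-\delta)L$, apply Lemma A.8(ii) to $(1+\lambda)^2S^*$ with parameter $\lambda$. For small $\lambda$,
$$\tfrac12\Gamma_{n^{1-\lambda}}((1+\lambda)S^*)^2\ge L-\mathcal I(S^*)-O(\lambda)L>\tfrac12(1+\lambda)^2z^2.$$
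If $J\ge(1+\delta)L$, then either $\Gamma_{n^{1+\lambda}}((1-\lambda)S^*)=-\infty$, or (4) and Lemma A.8(i) give, for small $\lambda$,
$$\tfrac12\Gamma_{n^{1+\lambda}}((1-\lambda)S^*)^2\le(1+\lambda)L-(1-O(\lambda))\mathcal I(S^*)<\tfrac12(1-\lambda)^2z^2.$$
Theorem 3.2 applies in each case. ∎

*Proof of Theorem 3.4.* **The spectrum of $\widehat S$.** Let $\mathbf X,\mathbf Y$ be the $P\times D$ matrices of paired data. The nonzero eigenvalues of $\widehat S\widehat S^\top$ are those of $(\mathbf X\mathbf X^\top/P)(\mathbf Y\mathbf Y^\top/P)$.

We use strong asymptotic freeness: normalized traces and operator norms of polynomials in independent GOE matrices and coordinate projections of proportional rank converge to their free limits (Fan et al., 2021). It applies because $\mathbf X,\mathbf Y$ can be realized as off-diagonal blocks of such matrices.

The two factors converge to free Poisson variables of rate $\alpha$, each with $S$-transform $1/(u+\alpha)$. Let $M_j=\lim\frac1P\operatorname{tr}(\widehat S\widehat S^\top)^j$. By multiplicativity of the $S$-transform (Nica & Speicher, 2006, Lecture 18), the series $u(w)=\sum_{j\ge1}M_jw^j$ solves
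$$u=w(1+u)(u+\alpha)^2.$$
Its radius of convergence is (Flajolet & Sedgewick, 2009, Proposition IV.5)
$$w_*=\max_{u>0}\frac u{(1+u)(u+\alpha)^2}.$$
Hence $\|\widehat S\|_{\rm op}^2\to1/w_*$. We have $w_*>1$ for $\alpha<\alpha_*$ and $w_*<1$ for $\alpha>\alpha_*$. For $s^2<w_*$,
$$\frac{\mathcal I(s\widehat S)}P\to\frac12\int_0^{s^2}u(w)\frac{dw}w.$$
The limit is continuous in $s$. For $\alpha<\alpha_*$ and $s=1$, the substitution $w\mapsto u(w)$ turns it into
$$\frac12\int_0^{u_\alpha}\Big(\frac1{1+u}-\frac{2u}{u+\alpha}\Big)du=h(\alpha).$$

**Existence.** In the first case of the theorem, there is a fixed $\delta>0$ with $\mathcal I((1+\delta)^2\widehat S)\le(1-2\delta)L$ w.h.p. Condition on the pairs. Lemma A.8(ii) gives a coupling density at most $n^{1-\delta}$ with cross-moment $(1+\delta)\widehat S$. Since $D=O(L)$, Lemma A.3 shows that $\operatorname{dist}((1+\delta)\widehat S,\mathcal C)\to0$ in probability. In the shared design, first pass to $\mathcal C'$ by Lemma A.5. Conclude by (6) and (2).

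**Unboundedness.** In the other two cases, there is a fixed $\delta>0$ with $\mathcal I((1-\delta)\widehat S)\ge(1+\delta)L$ w.h.p. By Lemma A.5, it suffices to treat the separate design and the event $\{\operatorname{dist}(\widehat S,\mathcal C)\le\delta_n\}$ with $\delta_n\to0$.

Fix pairs satisfying this inequality, and suppose that the event has conditional probability at least a fixed $\eta>0$. Apply Lemma A.4 with $\omega$ constant, then round and mix as in Step 4 of Appendix A.4. This gives a coupling density at most $2n/\eta$ with cross-moment $(1-\delta)\widehat S$. Lemma A.8(i) then forces $(1+\delta)L\le L+\log(2/\eta)$, which fails for large $n$. ∎

### A.6 Proof of Proposition 5.1

The bit $b$ is determined by each of $x$ and $y$, so their mutual information is $\log2+I_j/2$.

Conditionally on $b$, each marginal is Gaussian with covariance at most $2\,\mathrm{Id}$. The conditional mean of a quadratic form differs from $\operatorname{tr}M$ by at most $j\|M\|_{\rm op}$. Since $j=d^{o(1)}$, Assumption 3.1 holds.

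Take $\lambda=1/100$ and $N=n^{1+\lambda}$. Suppose some coupling density $p\le N$ has cross-moment $(1-\lambda)S^*$. Under this coupling, write the first blocks as $\sqrt2\,bg$ and $\sqrt2\,b'g'$, and let $\theta=\mathbb E\,bb'$. Taking the trace of the first block of the cross-moment gives
$$\mathbb E[bb'\langle g,g'\rangle]=(1-\lambda)j/4.$$
By Hölder's inequality, the left side is at most $\sqrt{\theta(j^2+2j)/2}\le j\sqrt\theta$. Hence $\theta\ge1/20$.

The log-likelihood ratio of the correlated Gaussian pair is
$$\ell=I_j+\tfrac23\langle g,g'\rangle-\tfrac16(\|g\|^2+\|g'\|^2).$$
Since $\mathbb E\,b\|g\|^2=\mathbb E\,b'\|g'\|^2=j/2$, we have $\mathbb E[bb'\ell]\ge\theta I_j-\lambda j/6$. On the other hand, $\ell\le\log N+e^\ell/N$ and $p\le N$ give $\mathbb E[bb'\ell]\le\theta\log N+1$. Therefore
$$I_j-\log N\le20(\lambda j/6+1).$$
The left side is $(0.49+o(1))L$. The right side is at most $0.35L+20$, because $j\le10.5L$ for large $n$. This is a contradiction. Thus $\Gamma_N((1-\lambda)S^*)=-\infty$, and Theorem 3.2(b) applies. ∎
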